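# Exactly Optimal Finite Strategies for Neuro-Symbolic Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a neuro-symbolic concurrent stochastic game (NS-CSG), two finite-state agents perceive a continuous environment through classifiers. Value iteration (VI) approximates the discounted value on ever finer partitions, and the value itself generally has no finite representation. We ask whether an exactly optimal *strategy* can nevertheless be finite. The answer depends on the discount factor $\beta$ and on the exponential growth rate $\rho$ of the partitions. First, we consider deterministic turn-based games with $\rho=1$ in which competing actions have distinct rewards. For all $\beta$ outside a closed set of Hausdorff dimension zero, the optimal strategies are piecewise constant, and VI finds and certifies them in finitely many iterations. The exceptional set can be uncountable. Second, we show that with probabilistic transitions this conclusion can fail for every $\beta\in[0.95,1)$. Third, whenever $\beta\rho<1$, an arbitrarily small random periodic bonus on actions restores it almost surely. In concurrent games, the same bonus makes the supports of the optimal strategies piecewise constant. The threshold $\beta\rho=1$ is sharp, and above it we determine the worst-case exponent for the size of $\varepsilon$-optimal strategies in perturbed turn-based games.

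## 1. Introduction

Stochastic games [1] are a standard model of sequential decision making against an adversary. Yan, Santos, Norman, Parker and Kwiatkowska [2] introduced NS-CSGs to describe agents that combine learnt perception with symbolic control. They proved that zero-sum discounted NS-CSGs have a value, and gave value and policy iteration algorithms that repeatedly refine a finite partition of the state space. Every iterate is finitely represented but the limit need not be, so the synthesised strategies are only approximately optimal.

An agent, however, needs only its strategy, and a strategy records much less than the value does. We therefore ask:

> *When does an NS-CSG have exactly optimal strategies with finitely many regions, and can VI recognise that it has found them?*

In a finite game it would be enough to break the ties between actions. In an NS-CSG, uncountably many states share finitely many rewards. Breaking a tie in one state can create a tie in another, and near-ties can accumulate.

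We show that finite optimal strategies are nevertheless typical when the partitions grow slowly enough. This includes vehicles that move by translations and use arbitrary ReLU classifiers, even when the value has a dense set of discontinuities. We also give counterexamples that mark the limits of each result. As in [2], the state is fully observable.

### 1.1. Executive summary

Let $N_t$ be the number of regions after $t$ refinements, and let $\rho=\limsup_t N_t^{1/t}$. A game is *tie-free* if distinct joint actions available in the same state have distinct immediate rewards. We abbreviate piecewise constant to PWC. Table 1 lists the main results.

| Games | Growth | Parameter varied | Optimal PWC strategies | Result |
|---|---|---|---|---|
| Deterministic, turn-based, tie-free | $\rho=1$ | Discount | Exist outside a set of dimension zero | Theorem 1 |
| Stochastic, turn-based, tie-free | $\rho=1$ | Discount | Can fail to exist on all of $[0.95,1)$ | Theorem 2 |
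| Stochastic | $\beta\rho<1$ | Periodic bonus | Exist almost surely (PWC supports if concurrent) | Theorem 3 |
| Deterministic, one active agent | $\beta\rho>1$ | Both | Can fail to exist on an open set | Theorem 4 |

*Table 1: Main results.*

Section 3 adds an exact stopping rule to VI. Section 4 proves Theorem 1. Its main step is that the discounted reward along an optimal path is determined by the values at the two ends of the path. For most discount factors, this number in turn determines the whole sequence of rewards. There are therefore few optimal reward sequences, and they can tie for only a small set of discount factors.

Section 5 constructs a stochastic game with a state of value exactly $9/(10\beta)$ for all $\beta\in[0.95,1)$. Moving to this state cancels an immediate reward for all these $\beta$ at once, which creates persistent ties.

Section 6 perturbs the rewards instead. With $D=\log\rho/\log(1/\beta)$, plain VI uses about $\varepsilon^{-D}$ regions to reach accuracy $\varepsilon$. In perturbed turn-based games, strategies need only about $\varepsilon^{-\max\{D-1,0\}}$ regions, and this exponent is optimal.

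### 1.2. Related work

Further work on neuro-symbolic games treats finite-horizon equilibria [3] and approximation under partial observability [4]. We know of no earlier result on the generic existence of exact finite strategies for the infinite-horizon model.

In a finite Markov decision process, the optimal strategies change at only finitely many discount factors [5, 6], and VI identifies them after finitely many steps [7]. Recent quantitative results on the dependence on the discount factor, for processes and for games, include [8, 9]. All of these use finiteness of the state space.

The closest precedent for Theorem 1 is due to Bean and Smith [10]. For a single decision maker and a fixed initial state, they obtain uniqueness and a finite planning horizon for almost all interest rates, assuming that optimal play is eventually cyclic. Ryan and Bean [11] study failures of uniqueness and propose perturbing the costs. Theorem 1 allows aperiodic optimal play and two players. It also provides one horizon for uncountably many initial states, with an exceptional set of dimension zero.

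Smoothed analyses of finite games [12, 13] perturb every edge independently, in the spirit of the isolation lemma [14]. Theorem 3 is an argument of this kind in which finitely many random parameters must serve all states simultaneously.

Several of our tools come from elsewhere. The stopping rule adapts MacQueen's action elimination test [15]. Exponential separation outside a parameter set of dimension zero is an idea of Hochman [16]. Section 5 uses Yarotsky's method of squaring by repeated folding [17]. The branching argument in Theorem 4 is familiar from expansions in non-integer bases [18].

## 2. Background

All norms are supremum norms, and $\{x\}$ is the fractional part of a real number $x$.

### 2.1. Zero-sum NS-CSGs

We recall the model of [2]. A *BFCP* is a finite partition into connected Borel sets, called regions. A function or strategy is *PWC* if it is constant on the regions of some BFCP.

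Each of the agents $\mathsf{Ag}_1$ and $\mathsf{Ag}_2$ has finitely many local states, percepts and actions. The environment is a closed uncountable set $S_E\subseteq\mathbb R^e$. For each pair of local states, an agent's percept is a PWC function of the environment state. The local state and percept together form the *agent state*, which determines the agent's available actions.

Under a joint action $\alpha$, each local state changes randomly, with a distribution determined by the agent state and $\alpha$. The environment moves by a map $\delta_E(\cdot,\alpha)$. This map is bimeasurable, and the preimage of any BFCP under it can be refined to a BFCP.

We write $S$ for the set of global states, $A(s)=A_1(s)\times A_2(s)\subseteq A$ for the available joint actions, and $\delta(s,\alpha)$ for the finitely supported successor distribution. Agent states are discrete, so they are constant on every connected subset of $S$. The game is *turn-based* if in each state at most one agent has a choice. It is *deterministic* if every $\delta(s,\alpha)$ is a point mass.

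The reward $r(s,\alpha)$, the sum of the state and action rewards, is PWC in $s$. Agent $\mathsf{Ag}_1$ maximises the expected $\beta$-discounted reward, where $0<\beta<1$, and $\mathsf{Ag}_2$ minimises it. Put

$$Q(s,\alpha,V)=r(s,\alpha)+\beta\sum\nolimits_{s'}\delta(s,\alpha)(s')V(s'),$$

and let $[TV](s)$ be the value of the matrix game $Q(s,\cdot,V)$. The value $V^\star$ is the unique bounded Borel fixed point of the $\beta$-contraction $T$ [2, Theorem 1]. We write $Q^\star(s)$ for the matrix $Q(s,\cdot,V^\star)$.

Strategies are stationary and Borel. A strategy is *$\varepsilon$-optimal* if it guarantees the value up to $\varepsilon$ from every state, and *optimal* if it is $0$-optimal. Its *local loss* at $s$ is the amount by which its mixed action falls short of optimality in $Q^\star(s)$. We use two standard facts:

- An $\varepsilon$-optimal strategy has local loss at most $\varepsilon$ everywhere.
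- A strategy with local loss at most $\varepsilon$ everywhere is $\varepsilon/(1-\beta)$-optimal.

Indeed, the reward $W$ guaranteed by a strategy $\sigma$ of $\mathsf{Ag}_1$ is the fixed point of the monotone $\beta$-contraction $T_\sigma$ obtained by fixing $\sigma$ in $T$. Hence $W\le T_\sigma V^\star\le V^\star$ and $\|V^\star-W\|\le\|V^\star-T_\sigma V^\star\|/(1-\beta)$. The case of $\mathsf{Ag}_2$ is symmetric.

### 2.2. Partition refinement

The following definition records the properties that we need of the partitions used by VI in [2].

**Definition 1 (Refinement sequence).** A *refinement sequence* consists of BFCPs $\Phi_0,\Phi_1,\dots$ of $S$, each refining the previous one, such that for every available joint action $\alpha$:

1. $r(\cdot,\alpha)$ is constant on each region of $\Phi_0$;
2. for $\phi'\in\Phi_t$, the probability $\delta(\cdot,\alpha)(\phi')$ is constant on each region of $\Phi_{t+1}$.

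We write $N_t=|\Phi_t|$ and call $\rho=\limsup_t N_t^{1/t}$ the *growth rate*.

Every game below comes with a fixed refinement sequence, which does not depend on $\beta$. Let $V^0=0$, $V^t=TV^{t-1}$ and $Q^t(s)=Q(s,\cdot,V^{t-1})$. By induction, $V^t$ and $Q^t$ are constant on the regions of $\Phi_t$. Since $T$ is a contraction,

$$\max\{\|V^t-V^\star\|,\ \|Q^t-Q^\star\|\}\le\varepsilon_t:=\frac{\|r\|\beta^t}{1-\beta}.\tag{1}$$

**Example 1.** Suppose that $S_E$, the percepts and the rewards are polyhedral. Suppose also that the environment moves by piecewise translations, with polyhedral pieces and translation vectors $v_1,\dots,v_k$. This covers the parking model of [2] with arbitrary speeds and any ReLU classifier.

Take the finitely many hyperplanes in this description and translate them by all vectors $-\sum_j n_jv_j$ with integers $0\le n_j\le t$. The faces of the resulting arrangement, of all dimensions and for each pair of local states, form a refinement sequence. There are $O(t^k)$ hyperplanes, so $N_t=O(t^{ke})$ and $\rho=1$. ■

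### 2.3. Matrix games

Among the matrices of a given size, let $\mathcal Z$ be the set of those in which some player has more than one optimal mixed action. The *margin* $\mu(M)$ is the distance from $M$ to $\mathcal Z$, so $\mu$ is $1$-Lipschitz. For a single row or column, it is half the difference between the best and second-best entries. For a $1\times1$ matrix it is $\infty$.

Bohnenblust, Karlin and Shapley [19] proved that $\mathcal Z$ is closed and nowhere dense. They also proved that, outside $\mathcal Z$, the support of each player's optimal mixed action is exactly the set of best responses to the other player's optimal mixed action.

**Lemma 1 (Margins).**

1. The optimal supports are constant on each connected set of matrices disjoint from $\mathcal Z$.
2. For each bounded set $B$ of matrices there is a constant $C$ such that, for all $\varepsilon>0$, the set $\{M\in B:\mu(M)\le\varepsilon\}$ has volume at most $C\varepsilon$.

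*Proof.* The optimal mixed actions lie in compact simplices and have a closed graph, so they vary continuously where they are unique. Under a small perturbation, supports can therefore only grow and sets of best responses can only shrink. Since the two coincide, both are locally constant. This proves the first claim.

The set $\mathcal Z$ is semi-algebraic and nowhere dense, so it lies in the zero set of a nonzero polynomial. Within a bounded set, the $\varepsilon$-neighbourhood of such a zero set has volume $O(\varepsilon)$ [20]. □

## 3. An exact stopping rule for value iteration

**Definition 2 (Gap and settled regions).** The *gap* of an NS-CSG is $\inf_{s\in S}\mu(Q^\star(s))$. For $t\ge1$, a region $\phi\in\Phi_t$ is *settled* if $\mu(Q^t(\phi))>\varepsilon_t$.

**Algorithm 1 (Exact VI).** For $t=1,2,\dots$:

1. Compute $\Phi_t$, $Q^t$ and $V^t$ as in [2].
2. If every region of $\Phi_t$ is settled, stop and return the optimal supports of the matrices $Q^t(\phi)$.

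We write $\tau\in\mathbb N\cup\{\infty\}$ for the number of iterations performed. For polyhedral games with piecewise affine dynamics and rational data, every iteration is effective.

**Proposition 1 (Soundness and termination).** Let $t\ge1$ and $\phi\in\Phi_t$.

1. If $\phi$ is settled, then for every $s\in\phi$ the optimal mixed actions of $Q^\star(s)$ are unique and have the same supports as those of $Q^t(\phi)$.
2. If $\mu(Q^\star(s))>2\varepsilon_t$ for some $s\in\phi$, then $\phi$ is settled.
3. We have $\tau<\infty$ if and only if the gap is positive. In that case each agent has a unique optimal strategy, whose support is constant on the regions of $\Phi_\tau$. In a turn-based game, this strategy is pure and PWC.

*Proof.* If $\phi$ is settled, then the closed ball of radius $\varepsilon_t$ around $Q^t(\phi)$ avoids $\mathcal Z$. By (1) this ball contains $Q^\star(s)$, so Lemma 1 gives the first claim.

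By (1), the margins of $Q^t(\phi)$ and $Q^\star(s)$ differ by at most $\varepsilon_t$. This gives the second claim, and hence termination when the gap is positive. Conversely, if $\tau<\infty$, then the gap is at least $\min_{\phi\in\Phi_\tau}\mu(Q^\tau(\phi))-\varepsilon_\tau>0$.

Finally, a strategy is optimal exactly when its local loss vanishes everywhere. The unique optimal mixed actions depend continuously on $Q^\star(s)$, so they define Borel strategies. For a single row or column, a unique optimal mixed action is pure. □

**Example 2.** Fix an irrational $\omega\in(0,1)$. Let $S_E=[0,1]$, and let the percept $\chi(x)$ be $1$ if $x\ge1-\omega$ and $0$ otherwise. Only $\mathsf{Ag}_1$ is active. Initially it either *stops*, receiving $0$ for ever, or *goes*, receiving $-1/5$. At each step after going, it receives $\pm\chi(x)$ and the environment moves to $\{x+\omega\}$. The sign is stored in the local state and alternates, starting with $+$.

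This game is tie-free, and $\rho=1$ by Example 1. For $x\in[0,1)$, the advantage of going is

$$G(x,\beta)=-\tfrac15+\beta\sum\nolimits_{t\ge0}(-\beta)^t\chi(\{x+t\omega\}).$$

Put $x_n=\{-n\omega\}$ for $n\ge1$. At $x_n$, the function $\chi(\{x+t\omega\})$ jumps by $+1$ for $t=n-1$ and by $-1$ for $t=n$. Hence, for $0\le x<y<1$,

$$G(y,\beta)-G(x,\beta)=\beta(1+\beta)\sum_{n:\ x<x_n\le y}(-\beta)^{n-1}.\tag{2}$$

So for every $\beta$ the value after going has a dense set of discontinuities, and $V^\star$ is not PWC. ■

## 4. Deterministic games

In this section the game and its rewards are fixed, and only the discount factor varies.

**Assumption 1.** The NS-CSG is deterministic, turn-based and tie-free, and $\rho=1$.

We rescale the rewards so that $\|r\|\le1$, which does not change $\tau$. Let $R$ be the finite set of reward values and $K=|R|$. Let $d\in(0,1]$ be a lower bound on the distance between distinct elements of $R$.

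Fix an interval $I=[a,b]\subset(0,1)$ and put $H=1/(1-b)$. We write $V_\beta$ and $\mathrm{gap}(\beta)$ for the value and the gap at discount factor $\beta$. For $\beta,\beta'\in I$ we have $\|V_\beta\|\le H$. The fixed point equations give $\|V_\beta-V_{\beta'}\|\le H|\beta-\beta'|+b\|V_\beta-V_{\beta'}\|$, and so

$$\|V_\beta-V_{\beta'}\|\le H^2|\beta-\beta'|.\tag{3}$$

### 4.1. Polynomials with bounded coefficients

We begin with a standard estimate, whose constants do not depend on the degree.

**Lemma 2 (Small values).** There are $m\ge1$ and $C$, depending only on $b$ and $d$, with the following property. If a polynomial $F$ has coefficients in $[-2,2]$ and $|F(0)|\ge d$, then for every $\varepsilon>0$ the set $\{\beta\in I:|F(\beta)|\le\varepsilon\}$ is covered by $m$ intervals of length $C\varepsilon^{1/m}$.

*Proof.* Choose $b<b_1<b_2<1$. On the complex disc $|z|\le b_2$ we have $|F|\le B:=2/(1-b_2)$. Let $z_1,\dots,z_k$ be the zeros of $F$ in $|z|\le b_1$, listed with multiplicity. By Jensen's formula,

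$$k\le m:=\lceil\log(B/d)/\log(b_2/b_1)\rceil.$$

Write $F(z)=\tilde F(z)\prod_j(z-z_j)$. Then $|\tilde F(0)|\ge d$, and the maximum principle gives $|\tilde F|\le B':=B(b_2-b_1)^{-m}$ on $|z|\le b_2$. The function $\log(B'/|\tilde F|)$ is nonnegative and harmonic on $|z|<b_1$. Harnack's inequality therefore gives $|\tilde F|\ge c$ on $|z|\le b$, for some $c=c(b,d)>0$.

If $|F(\beta)|\le\varepsilon<c$, then $k\ge1$ and $\beta$ lies within $(\varepsilon/c)^{1/m}$ of some $z_j$. If $\varepsilon\ge c$, then one interval of length $2(\varepsilon/c)^{1/m}$ covers $I$. □

### 4.2. Counting optimal reward sequences

A path is *$\beta$-optimal* if each of its actions attains the value of the state in which it is taken. Such paths, of any length, start from every state. For a word $w=(w_0,\dots,w_{n-1})\in R^n$, put $w(z)=\sum_j w_jz^j$. If a $\beta$-optimal path from $s$ to $s'$ has reward word $w\in R^n$, then telescoping gives

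$$w(\beta)=V_\beta(s)-\beta^nV_\beta(s').\tag{4}$$

For $J\subseteq I$, let $W_n(J)$ be the set of reward words of all paths of length $n$ that are $\beta$-optimal for some $\beta\in J$.

**Lemma 3 (Few optimal words).** Let $J\subseteq I$ be an interval of length at most $b^t$. Suppose that some $\beta_0\in J$ satisfies

$$|w(\beta_0)-w'(\beta_0)|>12H^2b^t\quad\text{for all distinct }w,w'\in R^n.\tag{5}$$

Then $|W_{\ell n}(J)|\le N_t^{2\ell}$ for all $\ell\ge1$.

*Proof.* Let $w\in W_n(J)$ come from a $\beta$-optimal path from $s\in\phi$ to $s'\in\phi'$, where $\beta\in J$ and $\phi,\phi'\in\Phi_t$. By (4), the function

$$z\mapsto w(z)-V_z(s)+z^nV_z(s')$$

vanishes at $\beta$. By (3) and the inequality $nb^{n-1}\le H$, its three terms have Lipschitz constants at most $H^2$, $H^2$ and $2H^2$ on $I$. Its absolute value at $\beta_0$ is thus at most $4H^2b^t$. Replacing the value by the $t$th iterate and using (1), we obtain

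$$\big|w(\beta_0)-V^t_{\beta_0}(\phi)+\beta_0^nV^t_{\beta_0}(\phi')\big|\le6H^2b^t.$$

By (5), at most one word satisfies this inequality for a given pair $(\phi,\phi')$. Hence $|W_n(J)|\le N_t^2$. Every word of $W_{\ell n}(J)$ is a concatenation of $\ell$ words of $W_n(J)$, and the result follows. □

The next proof uses Lemma 3 at two scales. Separation is required only for short words, while the resulting count is applied to much longer ones.

**Lemma 4 (Covering the small gaps).** For every $\theta\in(0,1]$ there are $k\in\mathbb N$ and $C,c>0$ such that, for all $n\ge1$, the set

$$E_n=\{\beta\in I:\mathrm{gap}(\beta)\le2Hb^{k^2n}\}$$

has a cover by intervals $U$ with $\sum_U|U|^\theta\le C\exp(-cn)$.

*Proof.* We call $\sum_U|U|^\theta$ the *cost* of a cover, and let $C$ denote constants independent of $n$. With $m$ as in Lemma 2, choose $k$ so large that

$$k>m/\theta\qquad\text{and}\qquad K^2(b^k/a)^{\theta/m}<1.\tag{6}$$

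Let $B_n$ be the set of $\beta_0\in I$ at which (5) fails for $t=kn$. For distinct $w,w'\in R^n$ we can write $w(z)-w'(z)=z^jF(z)$, where $j<n$ and $F$ satisfies the hypotheses of Lemma 2. If this pair violates (5), then $|F(\beta_0)|\le12H^2(b^k/a)^n$. There are at most $K^{2n}$ pairs, so $B_n$ has a cover of cost at most

$$CK^{2n}(b^k/a)^{n\theta/m}.\tag{7}$$

Next, split $I$ into at most $2b^{-kn}$ intervals of length at most $b^{kn}$. Those contained in $B_n$ are already covered. For any other such interval $J$, Lemma 3 gives $|W_{k^2n}(J)|\le N_{kn}^{2k^2}$.

Let $\beta\in E_n\cap J$. Some state $s$ has distinct actions $\alpha,\alpha'$ whose entries in $Q^\star(s)$ differ by at most $5Hb^{k^2n}$. Follow each action by a $\beta$-optimal path of length $k^2n$, and let $w,w'\in W_{k^2n}(J)$ be the reward words of these paths. By (4), the polynomial

$$F(z)=r(s,\alpha)-r(s,\alpha')+z\,(w(z)-w'(z))$$

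satisfies $|F(\beta)|\le7Hb^{k^2n}$. Since the game is tie-free, $|F(0)|\ge d$, and Lemma 2 applies.

For a given $J$, at most $K^2N_{kn}^{4k^2}$ polynomials arise in this way. Summing over $J$, we cover the rest of $E_n$ at cost at most

$$C\,N_{kn}^{4k^2}\,b^{kn(k\theta/m-1)}.\tag{8}$$

As $\rho=1$, the factor $N_{kn}^{4k^2}$ is subexponential in $n$. By (6), both (7) and (8) decay exponentially. □

### 4.3. Exact synthesis

**Theorem 1 (Exact synthesis for typical discount factors).** Under Assumption 1, there is a relatively closed set $E\subset(0,1)$ of Hausdorff dimension zero such that:

1. for every $\beta\notin E$, each agent has a unique optimal strategy, which is pure and PWC and is returned by Algorithm 1;
2. for every compact interval $I\subset(0,1)$ there are $C,c>0$ such that the set $\{\beta\in I:\tau>t\}$ has Lebesgue measure at most $C\exp(-ct)$ for all $t$.

In particular, if $\beta$ is uniformly distributed on $I$, then all moments of the final number of regions $N_\tau$ are finite.

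*Proof.* Let $E=\{\beta:\mathrm{gap}(\beta)=0\}$. This set is closed by (3) and the Lipschitz property of the margin. For every $I$ and $\theta$, the set $E\cap I$ lies in all the sets $E_n$ of Lemma 4, so its $\theta$-dimensional Hausdorff measure is zero. Hence $E$ has dimension zero, and the first claim follows from Proposition 1.

Now take $\theta=1$. If $\tau>k^2n$, then some region of $\Phi_{k^2n}$ is unsettled, so $\beta\in E_n$ by Proposition 1. Lemma 4 then gives the second claim. Finally, $\sum_tN_t^p\exp(-ct)<\infty$ for every $p$, because $\rho=1$. □

For a finite tie-free game, the exceptional set is finite. For NS-CSGs, "dimension zero" cannot be improved even to "countable".

**Example 3.** Theorem 1 applies to Example 2. We show that, for uncountably many $\beta$, this game has no optimal PWC strategy on any BFCP.

Call $n$ a *record* for $x$ if $x<x_n$ and the interval $(x,x_n]$ contains none of $x_1,\dots,x_{n-1}$. The index $n$ is a record for all $x$ in some open interval with right endpoint $x_n$. The points $x_n$ with $n$ of a given parity, and beyond any given bound, are dense. By Baire's theorem, uncountably many $x\in(1-\omega,1)$ have infinitely many records of each parity.

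For each such $x$ we have $G(x,0)<0$ and $G(x,\frac13)\ge-\frac15+\frac5{24}>0$. So $G(x,\beta_x)=0$ for some $\beta_x\in(0,\frac13)$.

For $\beta<\frac12$, the first term of the sum in (2) outweighs all the others together. Thus $G(\cdot,\beta)$ is injective, and distinct points $x$ give distinct values $\beta_x$. Moreover, $G(x_n,\beta_x)$ has sign $(-1)^{n-1}$ at every record $n$. Along the records, the points $x_n$ decrease to $x$, so the optimal action changes infinitely often. ■

The tie-free condition is also needed.

**Example 4.** Let $n=\lfloor x\rfloor\ge1$ be a counter held in the environment. Agent $\mathsf{Ag}_1$ chooses one of two actions $\alpha,\alpha'$ and must then repeat the other until the counter reaches zero. Both actions have reward $0$ and decrement the counter. After these $n$ steps the agent receives $(-1)^n$ if it began with $\alpha$, and $0$ otherwise, and it idles from then on. The local state tracks the parity.

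Here $\rho=1$, but for every $\beta$ the optimal first action alternates with $n$. ■

## 5. Persistent ties in stochastic games

In a finite turn-based stochastic game, the difference between two entries of $Q^\star(s)$ is a piecewise rational function of $\beta$. If the game is tie-free, each of the rational pieces is nonzero at $\beta=0$, so ties occur at only finitely many discount factors. One might therefore expect Theorem 1 to extend to probabilistic transitions. We show that it does not.

**Theorem 2 (Failure on an interval).** There is a tie-free turn-based NS-CSG, with rational data and $N_t=O(t^2)$, in which $\mathsf{Ag}_1$ has no optimal PWC strategy for any $\beta\in[0.95,1)$.

*Proof.* We define a game with two counters, compute its value, and then express it as an NS-CSG.

**The game.** Let $\lambda=9/10$. There is a sink with reward $0$. There are also positions $\pm\mathsf X(n,i)$, for $\mathsf X\in\{\mathsf U,\mathsf P,\mathsf Y,\mathsf W,\mathsf D\}$ and integers $n\ge0$ and $i\ge-80$. We identify $\mathsf Y(0,i)$ with $\mathsf U(0,i+40)$, and $\mathsf W(0,i)$ with $\mathsf U(0,i)$. The position $-\mathsf X(n,i)$ mirrors $\mathsf X(n,i)$: its rewards and the signs of its successors are negated, and any choice belongs to the other agent.

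A formal sum $\sum_ja_j\mathsf X_j(n_j,i_j)$ with $\sum_j|a_j|\le\lambda$ denotes a random move. With probability $|a_j|/\lambda$, the next position is $\operatorname{sgn}(a_j)\mathsf X_j(n_j,i_j+1)$. With the remaining probability it is the sink. Note that the move increments the second counter.

For $-80\le i\le0$, the position $\mathsf U(0,i)$ pays $\lambda^i$ after $-i$ idle steps and then enters the sink. Table 2 specifies all other positions. The game does not depend on $\beta$.

| Position | Reward | Move |
|---|---|---|
| $\mathsf U(0,i)$, $i\ge1$ | $0$ | $\frac18\mathsf U(0,i-40)-\frac12\mathsf P(0,i-80)$ |
| $\mathsf U(n,i)$, $n\ge1$ | $0$ | $\frac38\mathsf U(n-1,i)$ |
| $\mathsf P(n,i)$ | $0$ | $\frac23\mathsf P(n+1,i)+\frac16\mathsf Y(n+1,i)$ |
| $\mathsf Y(n,i)$, $n\ge1$, first action of $\mathsf{Ag}_2$ | $\frac1{10}$ | $\frac34\mathsf Y(n-1,i)-\frac1{10}\mathsf U(0,0)$ |
| $\mathsf Y(n,i)$, $n\ge1$, second action of $\mathsf{Ag}_2$ | $0$ | $\frac3{32}\mathsf U(n-1,i)-\frac34\mathsf Y(n-1,i)$ |
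| $\mathsf W(n,i)$, $n\ge1$ | $0$ | $-\frac12\mathsf W(n-1,i)$ |
| $\mathsf D(n,i)$, first action of $\mathsf{Ag}_1$ | $\frac1{10}$ | $\frac12\mathsf W(n,i)-\frac1{10}\mathsf U(0,0)$ |
| $\mathsf D(n,i)$, second action of $\mathsf{Ag}_1$ | $0$ | sink |

*Table 2: The counter game. In every move, the absolute values of the coefficients sum to at most $\lambda$.*

**The value.** Fix $\beta\in[0.95,1)$ and put $u=\lambda/\beta$, so that $u^{40}\le(18/19)^{40}<1/8$. Define

$$c_n=2^{-n-3},\qquad y_0=u^{40},\qquad y_{n+1}=\min\{y_n,c_n-y_n\},\qquad p_n=y_n(c_n-y_n).$$

By induction, $0\le y_n\le c_n$. Since $p_n=y_{n+1}(c_n-y_{n+1})$ and $c_n=2c_{n+1}$, we have

$$p_n=p_{n+1}+c_{n+1}y_{n+1}.\tag{9}$$

We claim that the value is the following function $v$:

$$\begin{aligned}
v(\mathsf U(n,i))&=(\tfrac38)^nu^i, & v(\mathsf P(n,i))&=2(\tfrac32)^np_nu^i,\\
v(\mathsf Y(n,i))&=(\tfrac34)^ny_nu^i, & v(\mathsf W(n,i))&=(-\tfrac12)^nu^i,\\
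v(\mathsf D(n,i))&=\max\{0,\tfrac12(-\tfrac12)^n\}\,u^i.
\end{aligned}$$

We extend $v$ by a change of sign to mirrored positions, and by the remaining discounted payment to idle steps. This function is bounded and respects the two identifications. It therefore suffices to check the fixed point equation.

Incrementing $i$ multiplies $v$ by $u$, and $\beta u=\lambda$. Hence the discounted expectation of $v$ after the move $\sum_ja_j\mathsf X_j(n_j,i_j)$ is exactly $\sum_ja_jv(\mathsf X_j(n_j,i_j))$. In particular, the term $-\frac1{10}\mathsf U(0,0)$ cancels the reward $\frac1{10}$. We now check each type of position.

- At $\mathsf U(0,i)$ with $i\le0$, the payment is worth $\beta^{-i}\lambda^i=u^i$.
- At $\mathsf U(0,i)$ with $i\ge1$, the move is worth $u^{i-80}(y_0/8-p_0)=u^{i-80}y_0^2=u^i$.
- At $\mathsf P(n,i)$, the equation is (9) multiplied by $2(\frac32)^nu^i$.
- At $\mathsf Y(n,i)$ with $n\ge1$, the two actions are worth $(\frac34)^ny_{n-1}u^i$ and $(\frac34)^n(c_{n-1}-y_{n-1})u^i$. Their minimum is $v(\mathsf Y(n,i))$.
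- At $\mathsf U(n,i)$ and $\mathsf W(n,i)$ with $n\ge1$, the equation is immediate.
- At $\mathsf D(n,i)$, the two actions are worth $\frac12(-\frac12)^nu^i$ and $0$.

Mirrored positions follow by symmetry, so $v$ is the value. In particular, $\mathsf U(0,1)$ has value $9/(10\beta)$, and the unique optimal action at $\mathsf D(n,i)$ alternates with $n$.

**Realisation as an NS-CSG.** Let $S_E=\mathbb R^2$, with the counters encoded by the integer parts of the coordinates. Each counter update is either one of finitely many integer translations or the constant map to $(0,1)$.

Since the environment is deterministic, the randomly chosen update is first stored in the local state of $\mathsf{Ag}_1$. The local state also holds the symbol, the sign and any delayed payment. Each available action of $\mathsf{Ag}_1$ is labelled with the stored update, which the environment then executes. A state represents the position obtained *after* its stored update, so no additional steps are introduced.

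Both percepts report the local state of $\mathsf{Ag}_1$ and the updated counters, truncated to $[-1,2]$ and $[-81,1]$ respectively. This information determines the available actions, rewards and moves. Positions out of range behave as the sink. For a sufficiently large constant $C$, cutting both coordinates at the integers of absolute value at most $C(t+1)$ gives a refinement sequence. Thus $N_t=O(t^2)$.

Finally, consider the states with symbol $\mathsf D$, positive sign, trivial stored update, $n\ge2$ and $i\ge1$. They are exactly the states with one particular pair of agent states. A connected subset of them on which the optimal action is constant has its first coordinate in a single interval $[n,n+1)$. An optimal strategy therefore needs infinitely many regions. □

## 6. Periodic bonuses

We now fix $\beta$ and perturb the rewards. The game may be stochastic and concurrent, and it need not be tie-free.

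### 6.1. Exact synthesis below the threshold

**Definition 3 (Periodic bonus).** Let $L\ge1$, $\eta>0$ and $\xi\in[-\eta,\eta]^{\mathbb Z_L\times A}$. Given an NS-CSG $\mathsf C$, the NS-CSG $\mathsf C_\xi$ is obtained by adding to the local state a clock $j\in\mathbb Z_L$ that advances at every step. Its reward is $r(s,\alpha)+\xi(j,\alpha)$.

The bonus has $L|A|$ parameters, is independent of the environment, and changes the value by at most $\eta/(1-\beta)$. Taking $L$ copies of each $\Phi_t$ gives a refinement sequence for all the games $\mathsf C_\xi$. For these games, we use $\|r\|+\eta$ in place of $\|r\|$ in the definition of $\varepsilon_t$.

In this subsection $\xi$ is uniformly distributed. Constants may depend on the game, $\beta$, $L$ and $\eta$.

**Lemma 5 (Anti-concentration).** If $\beta^L<1/2$, then there is a constant $C$ such that

$$\Pr[\mu(Q^\star_\xi(s,j))\le\varepsilon]\le C\varepsilon$$

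for every state $(s,j)$ and every $\varepsilon>0$.

*Proof.* Fix all coordinates of $\xi$ except $z=(\xi(j,\alpha))_{\alpha\in A(s)}$, and write $Q^\star_\xi(s,j)=M(z)=z+h(z)$.

The clock next shows $j$ at times $L,2L,\dots$. Replacing $z$ by $z'$ therefore changes the discounted reward after the first step, on every path, by at most $\kappa\|z-z'\|$, where $\kappa=\beta^L/(1-\beta^L)<1$. Thus $h$ is $\kappa$-Lipschitz and

$$\|M(z)-M(z')\|\ge(1-\kappa)\|z-z'\|.$$

So $M$ is injective, and its inverse is Lipschitz with a uniform constant. The inverse therefore increases volumes by at most a constant factor. The values of $M$ lie in a fixed bounded set, and only finitely many matrix sizes occur. The result follows from Lemma 1 by integrating over the fixed coordinates. □

**Theorem 3 (Exact synthesis for typical bonuses).** Let $\mathsf C$ be an NS-CSG, let $\eta>0$, and suppose that $\beta^L<1/2$. Put $D=\log\rho/\log(1/\beta)$.

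1. For $\mathsf C_\xi$ we have $\Pr[\tau>t]\le CN_t\beta^t$ for all $t\ge1$.
2. If $\beta\rho<1$, then Algorithm 1 terminates for all $\xi$ outside a closed null set. For these $\xi$, the optimal strategies are unique and have PWC supports. If $\mathsf C$ is turn-based, they are pure and PWC.
3. If $\mathsf C$ is turn-based and $\theta>\max\{D-1,0\}$, then for almost every $\xi$ both agents have $\varepsilon$-optimal pure PWC strategies with $O(\varepsilon^{-\theta})$ regions as $\varepsilon\to0$.

*Proof.* Choose one state in each region, independently of $\xi$. By Proposition 1 and Lemma 5, a given region of level $t$ is unsettled with probability $O(\beta^t)$, uniformly over regions. A union bound over the $LN_t$ regions proves the first claim.

If $\beta\rho<1$, then this bound tends to zero, so the gap is positive almost surely. The set where the gap vanishes is closed, because $Q^\star_\xi$ is Lipschitz in $\xi$. The second claim now follows from Proposition 1.

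For the third claim, start with the regions of level $1$. Repeatedly replace each unsettled region by its subregions of the next level, stopping at level $n$. On each resulting region of level $t$, play an action that is optimal for $Q^t$. The local loss is zero on settled regions and at most $2\varepsilon_n$ on the others. The strategies are therefore $2\varepsilon_n/(1-\beta)$-optimal.

Let $X_t$ be the number of regions of level $t+1$ that lie in an unsettled region of level $t$. The strategies have at most $LN_1+\sum_{t<n}X_t$ regions, and $\mathbb E[X_t]=O(N_{t+1}\beta^t)$. Since $\beta^{1+\theta}\rho<1$, the series $\sum_t\beta^{\theta t}X_t$ has finite expectation, so it is almost surely finite. Hence $\sum_{t<n}X_t=O(\beta^{-\theta n})$ almost surely. Taking the least $n$ with $2\varepsilon_n/(1-\beta)\le\varepsilon$ completes the proof. □

**Remark 1 (The clock).** The condition $\beta^L<1/2$ cannot be weakened to $\beta^L\le1/2$. In Example 4 with $\beta=1/2$ and $L=1$, the advantage of $\alpha$ is

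$$2^{-n}\big(2\xi(0,\alpha)-2\xi(0,\alpha')+(-1)^n\big).$$

If $\eta<1/4$, then its sign alternates with $n$ for every $\xi$.

**Remark 2 (Concurrency).** In concurrent games, the optimal probabilities need not be PWC. Replace the initial choice of Example 2 by a concurrent choice with matrix $\left(\begin{smallmatrix}c+G(x,\beta)&0\\0&c\end{smallmatrix}\right)$, where $c$ is large. For every small bonus, the solution is completely mixed and is an injective function of $G(x,\beta)$. It therefore takes infinitely many values.

### 6.2. Sharpness

Finally, we show that neither the threshold nor the exponent in Theorem 3 can be improved, even if the discount factor is perturbed as well.

**Theorem 4 (Lower bound).** Let $\beta_0\in(0,1)$, let $\rho_0>1/\beta_0$, and let $0<\theta<\log\rho_0/\log(1/\beta_0)-1$. There are $\eta>0$ and a deterministic tie-free NS-CSG $\mathsf C$ on $[0,1]$, with one active agent and growth rate at most $\rho_0$, such that the following holds.

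For every $L$, every $\xi\in[-\eta,\eta]^{\mathbb Z_L\times A}$ and every $\beta$ with $|\beta-\beta_0|\le\eta$, all $\varepsilon$-optimal PWC strategies of $\mathsf{Ag}_1$ in $\mathsf C_\xi$ have $\Omega(\varepsilon^{-\theta})$ regions. In particular, no PWC strategy of $\mathsf{Ag}_1$ is optimal.

*Proof.* For an integer $p$, put $k=\lceil5\beta_0^{-p}\rceil$ and $\ell=\lfloor\rho_0^p/k\rfloor$. Since $\rho_0\beta_0>\beta_0^{-\theta}$, we can choose $p$ so large that $\beta_0^p<1/2$ and $\ell>\beta_0^{-p\theta}$. Let $d_0(x),d_1(x),\dots$ be the digits of $x\in[0,1)$ in base $k\ell$. The point $1$ forms its own region and behaves as $0$.

Initially, $\mathsf{Ag}_1$ either stops, with reward $3\beta_0/8$, or goes, with reward $0$. All later actions are forced and do not depend on $x$. In the step after going, and every $p$ steps thereafter, the agent receives $(d_0(x)\bmod k)/k$ and the environment moves to $\{k\ell x\}$. In all other later steps the reward is $0$. The environment moves at no other time.

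Let the regions of $\Phi_t$ fix one more digit than the number of shifts possible in the next $t$ steps. This is a refinement sequence with $N_t=O((k\ell)^{t/p})$, so $\rho\le\rho_0$.

Put $q=\beta^p$. In $\mathsf C_\xi$, the advantage of going is $\beta(F(x)-y)$, where

$$F(x)=\sum\nolimits_{n\ge0}q^n\,\frac{d_n(x)\bmod k}{k}$$

and $y=3/8+O(\eta)$ is independent of $x$. The error term is uniform in $L$. For small $\eta$, we thus have $y\in[\frac14,\frac12]$, $4/k\le q\le\frac12$ and $\ell\ge q^{-\theta}$.

The interval $[y-q/2,\,y-q/4]$ lies in $[0,1)$ and has length at least $1/k$. So it contains a point $j/k$ with $j\in\{0,\dots,k-1\}$. Then $y_1=(y-j/k)/q$ again lies in $[\frac14,\frac12]$. For each of the $\ell$ first digits congruent to $j$ modulo $k$, we have

$$F(x)-y=q\,\big(F(\{k\ell x\})-y_1\big).$$

Iterating $n$ times gives $\ell^n$ disjoint intervals, each defined by $n$ digits, on which

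$$F(x)-y=q^n\big(F(\{(k\ell)^nx\})-y_n\big),\qquad y_n\in[\tfrac14,\tfrac12].$$

The function $F$ takes the values $0$ and $(k-1)/k\ge3/4$. Each of these intervals therefore contains a point where going is better by at least $\beta q^n/4$, and a point where stopping is better by at least that amount. Any single mixed action has local loss at least $\beta q^n/8$ at one of the two points.

If $\varepsilon<\beta q^n/8$, then none of the $\ell^n$ intervals lies within a single region of an $\varepsilon$-optimal strategy. As regions are intervals, there are at least $\ell^n\ge q^{-n\theta}$ regions. Taking the largest such $n$ proves the bound. □

In this game, $F$ varies by at least $3q^n/4$ on each of the $(k\ell)^n$ intervals defined by $n$ digits. Approximating the value within $\varepsilon$ therefore requires $\Omega(\varepsilon^{-1-\theta})$ regions. Above the threshold, the worst-case exponent is thus $D$ for values and $D-1$ for strategies in perturbed turn-based games.

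## 7. Conclusions

An NS-CSG can have finite optimal strategies even when its value has no finite representation, and an exact stopping rule lets VI certify them. For deterministic turn-based tie-free games with subexponential refinement, this happens for all discount factors outside a set of dimension zero. With probabilistic transitions, ties can persist over a whole interval of discount factors. A small periodic bonus removes them almost surely when $\beta\rho<1$, and this threshold is sharp.

Our positive results concern typical parameters, and they do not decide whether a given instance has a finite optimal strategy. We leave two questions open. The first is whether, for stochastic games with $\rho=1$, perturbing the discount factor and the stationary rewards together can replace the clock. The second is whether Theorem 1 extends to piecewise isometric dynamics with rotations, where the partitions used by VI can grow exponentially.
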